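# APPROXIMATING CONTACT FLOWS: MODULAR UNIVERSALITY THROUGH AN INTEGRATING FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contact networks alternate strict contact maps with prolongations of base maps. A recent modular theorem states that a $C^r$-dense strict family and a $C^{r+1}$-dense base family together approximate every contact Hamiltonian flow in $C^r$. We give a short, self-contained proof. An integrating factor shows that, on any bounded set, a generic linear function $u+a\cdot x+b\cdot p$ is the action coordinate of an explicit strict contactomorphism. Each generic plane wave therefore generates, locally and exactly, a strict conjugate of one prolonged scalar flow. A Fourier expansion and the convergence argument for Euler's method complete the proof. It uses no splitting theorem or Lie brackets, and the original hypothesis on the domains of subflows is not needed.

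## 1 INTRODUCTION

A network built from structure-preserving blocks should be able to reach the dynamics that share its structure. For contact dynamics, with position $x$, action $u$, momentum $p$ and form $\alpha=du-p\cdot dx$, two kinds of block are natural. Strict maps preserve $\alpha$, and prolongations carry the slope $p$ along a change of $(x,u)$. The main theorem of *Learning Contact Maps* (Anonymous, 2026, Theorem 4.2) says that dense families of these two kinds suffice for all contact Hamiltonian flows. The difficulty is that strict Hamiltonians do not depend on $u$ and prolonged ones are affine in $p$, while the target obeys neither restriction.

Two routes past this difficulty are known to us. Anonymous (2026) imports the splitting theorem of Kevrekidis (2026), which obtains the missing Hamiltonians as Lie brackets and realizes them by commutators of flows. Lowell, Sackel & Sullivan (2026) prove a density theorem for particular contact layers, and their argument also yields the modular theorem. It avoids brackets: they conjugate Reeb translations by non-strict maps, and pass from the resulting doubly exponential Hamiltonians to general ones by two nested density arguments. Appendix B compares the proofs and credits the ideas they share.

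The proof here rests on one identity. If no $b_i$ is zero, the product rule gives

$$
du-p\cdot dx\;=\;d\big(u+a\cdot x+b\cdot p\big)\;-\;\sum_{i=1}^n e^{-x_i/b_i}\,d\Big(b_i(p_i+a_i)\,e^{x_i/b_i}\Big). \tag{1}
$$

The right side has the form $dU-P\cdot dX$ with $U=u+a\cdot x+b\cdot p$. After a strict change of variables, a plane wave is thus a function of the action alone, and the flow of such a function is a prolongation. Fourier series reduce a general Hamiltonian to plane waves.

This note contributes:

- **An exact block.** Each Fourier mode is realized by one prolongation between a strict map and its inverse, with no limiting process.
- **A short proof at full strength.** The block and one time-stepping lemma give the theorem for all $n\ge1$ and $r\ge0$, including nonsingularity. Convergence of local inverses follows for $r\ge1$.
- **Weaker hypotheses.** The base family only has to approximate flows of scalar equations $\dot u=-f(u)$, and nothing is assumed about the domains of subflows.

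## 2 CONTACT DYNAMICS AND THE APPROXIMATION PROBLEM

**Contact dynamics.** Write $z=(x,u,p)\in J^1(\mathbb R^n)=\mathbb R^{2n+1}$. The flow $\Phi_H^t$ of a smooth Hamiltonian $H$ is generated by the vector field $Y_H$ with components

$$
\dot x=H_p,\qquad \dot u=p\cdot H_p-H,\qquad \dot p=-H_x-pH_u. \tag{2}
$$

Equivalently, $Y_H$ is the unique field such that $\alpha(Y_H)=-H$ and $d\alpha(Y_H,\cdot)=dH$ on $\ker\alpha$. A *strict contactomorphism* is a smooth diffeomorphism $S$ of $J^1(\mathbb R^n)$ with $S^*\alpha=\alpha$. Because $Y_H$ is determined by $\alpha$ and $H$, such a map satisfies

$$
S^{-1}\circ\Phi_H^t\circ S=\Phi_{H\circ S}^t. \tag{3}
$$

With $p$ read as a row vector, the *prolongation* of a base map $B(x,u)=(X,U)$ is

$$
\operatorname{pr}(B)(x,u,p)=(X,U,P),\qquad P=(U_x+U_up)(X_x+X_up)^{-1}. \tag{4}
$$

It pulls $\alpha$ back to $(U_u-PX_u)\alpha$. We call it *nonsingular* on a set if the denominator $X_x+X_up$ is invertible and the factor $U_u-PX_u$ is positive there.

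**Approximating the map.** The norm $\|F\|_{C^r(K)}$ is the maximum of $|\partial^\gamma F|$ over $K$ and $|\gamma|\le r$, for $F$ of class $C^r$ near $K$. Following Anonymous (2026), a family is an *$r$-approximator* for a class of maps if its members come arbitrarily close in $C^r(K)$ to each map of the class, on each compact subset $K$ of that map's domain.

For a globally defined $F$, we write $F_l\to F$ in $C^r_{\rm loc}$ if, for every compact $K$, the maps $F_l$ are eventually defined near $K$ and converge to $F$ in $C^r(K)$. Composition respects this convergence:

$$
F_l\to F,\quad G_l\to G\quad\Longrightarrow\quad F_l\circ G_l\to F\circ G. \tag{5}
$$

Indeed, the sets $G_l(K)$ eventually lie in one closed ball, on which the derivatives of $F$ are uniformly continuous. Hence $(\partial^\gamma F_l)\circ G_l\to(\partial^\gamma F)\circ G$ uniformly on $K$ for $|\gamma|\le r$, and the chain rule gives (5).

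## 3 EXACT PLANE-WAVE BLOCKS

**Strict blocks.** Fix $R>0$ and $a,b\in\mathbb R^n$ with every $b_i\ne0$. To turn (1) into a global change of variables, choose diffeomorphisms $\chi_i$ of $\mathbb R$ that equal $e^{-x_i/b_i}$ on $[-R,R]$. For example, extend the derivative of the exponential to a nowhere vanishing smooth function that is constant near infinity, and integrate. Define $S=(X,U,P)$ by

$$
P_i=\chi_i(x_i),\qquad X_i=-\frac{p_i+a_i}{\chi_i'(x_i)},\qquad U=u+a\cdot x+X\cdot P-a\cdot b. \tag{6}
$$

This is a diffeomorphism of $J^1(\mathbb R^n)$, since the three equations can be solved smoothly for $x$, $p$ and $u$ in turn. It is strict, since

$$
dU-P\cdot dX=du+a\cdot dx+X\cdot dP=du+a\cdot dx-(p+a)\cdot dx=\alpha.
$$

On $[-R,R]$ we have $\chi_i=-b_i\chi_i'$, so $X_iP_i=b_i(p_i+a_i)$. Therefore

$$
U=u+a\cdot x+b\cdot p\qquad\text{whenever }x\in[-R,R]^n. \tag{7}
$$

**Prolonged base maps.** Let $f:\mathbb R\to\mathbb R$ be smooth and bounded, so that $\dot u=-f(u)$ has a complete flow $\beta_s$. We call the base-flow maps $B_f^s(x,u)=(x,\beta_s(u))$ *action flows*. Their denominator in (4) is the identity matrix, and

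$$
\operatorname{pr}(B_f^s)(x,u,p)=\big(x,\ \beta_s(u),\ \beta_s'(u)\,p\big),\qquad \beta_s'>0.
$$

As a function of $s$, the right side solves $\dot x=0$, $\dot u=-f(u)$, $\dot p=-f'(u)p$. These are equations (2) for the Hamiltonian $f(u)$, so $\operatorname{pr}(B_f^s)$ is its flow.

**Full block.** Applying (3) to this flow and using (7), we obtain the following.

**Proposition 3.1 (Plane-wave block).** *For $a,b,R,f$ as above, the maps*

$$
S^{-1}\circ\operatorname{pr}(B_f^s)\circ S,\qquad s\in\mathbb R,
$$

*form the complete flow of the smooth Hamiltonian $f\circ U$. This Hamiltonian equals $f(u+a\cdot x+b\cdot p)$ whenever $x\in[-R,R]^n$.*

## 4 APPROXIMATION THEORY

**Modular contact universality.** Action flows are flows of smooth, complete, autonomous vector fields on the base. An approximator for all smooth base-flow maps is in particular one for action flows, so the next statement contains Theorem 4.2 of Anonymous (2026).

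**Theorem 4.1 (Modular contact approximation).** *Fix an integer $r\ge0$, an $r$-approximator $\mathcal A$ for the strict contactomorphisms, and an $(r+1)$-approximator $\mathcal B$ for the action flows. Let $H$ be a smooth Hamiltonian whose flow exists up to time $h>0$ on a neighborhood of a compact set $K$. Given $\varepsilon>0$, there are $A_0,\dots,A_M\in\mathcal A$ and $B_1,\dots,B_M\in\mathcal B$ such that*

$$
\Psi=A_M\circ\operatorname{pr}(B_M)\circ A_{M-1}\circ\cdots\circ\operatorname{pr}(B_1)\circ A_0
$$

*is defined near $K$ and $\|\Psi-\Phi_H^h\|_{C^r(K)}<\varepsilon$. Each $\operatorname{pr}(B_i)$ is nonsingular on the image of $K$ under the preceding factors.*

The proof, in Appendix A, has three steps. We truncate a Fourier series of $H$, run the blocks of its modes in succession for short times, and replace each factor by a member of $\mathcal A$ or a prolonged member of $\mathcal B$. All the exact factors are global diffeomorphisms, so there are no domains to keep track of.

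**Inverse approximation.** The accompanying assertion about inverses also holds.

**Corollary 4.2 (Local inverses).** *For $r\ge1$, there are compositions $\Psi_l$ as in Theorem 4.1 that converge to $\Phi_H^h$ in $C^r(K)$ and whose local inverses converge to $(\Phi_H^h)^{-1}$ in $C^r(\Phi_H^h(K))$.*

## 5 LIMITATIONS AND CONCLUSION

**Scope.** Like the original, the theorem is qualitative and concerns compact sets. The map (6) has derivatives of order $e^{R/|b_i|}$, so the construction does not promise well-conditioned networks. Whether a particular architecture supplies $\mathcal A$ or $\mathcal B$ is a separate question. In particular, we neither use nor reprove the density of LEGENDRENET among strict maps.

**Conclusion.** Strict maps can make any generic linear function the action coordinate on a bounded set. Reparametrizing the action is then the only non-strict operation needed to approximate a contact flow.

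## REPRODUCIBILITY STATEMENT

Sections 2 and 3 and Appendix A contain the whole proof. Beyond calculus and the basic theory of smooth ODEs, it uses one textbook fact: the Fourier coefficients of a smooth periodic function decay faster than any power, so its Fourier series converges uniformly with all derivatives (Grafakos, 2014, Chapter 3).

## REFERENCES

E. Andersén. Volume-preserving automorphisms of $\mathbb C^n$. *Complex Variables*, 14:223–235, 1990.

E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Inventiones Mathematicae*, 110:371–388, 1992.

Anonymous. Learning contact maps: Universality and inversion through folded fronts. Submitted to ICLR 2027, 2026.

F. Forstnerič. Actions of $(\mathbb R,+)$ and $(\mathbb C,+)$ on complex manifolds. *Mathematische Zeitschrift*, 223:123–153, 1996.

L. Grafakos. *Classical Fourier Analysis*. Springer, 3rd edition, 2014.

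E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 2nd edition, 1993.

G. A. Kevrekidis. Local universal splitting integrators for contact Hamiltonian systems. arXiv:2605.09103, 2026.

L. Loera-Galeana, S. Mejía, E. Alvarado, and H. Medel-Cobaxin. A projected semiexplicit integrator for dissipative systems with configuration-dependent kinetic energy: Contact-Herglotz formulation and benchmarks. arXiv:2608.17198, 2026.

M. Lowell, K. Sackel, and M. Sullivan. Neural networks in contact geometry. arXiv:2612.47119, 2026.

B. K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.

## A PROOF OF MODULAR CONTACT APPROXIMATION

We first record the classical convergence argument for one-step methods (Hairer et al., 1993, Section II.3), in a form that includes derivatives.

**Lemma A.1 (Time stepping).** *Let $Y$ be a complete smooth vector field on $\mathbb R^d$ with flow $\phi^t$. For each $k$, let $F_{k,s}:\mathbb R^d\to\mathbb R^d$ be jointly smooth in $(s,z)$, with $F_{k,0}=\mathrm{id}$. Suppose that $Y_k=\partial_sF_{k,s}|_{s=0}$ converges to $Y$ in $C^r_{\rm loc}$. Then, for every compact $K$ and all $h,\varepsilon>0$, there are $k$ and $N$ with*

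$$
\big\|(F_{k,h/N})^N-\phi^h\big\|_{C^r(K)}<\varepsilon.
$$

*Proof.* We induct on $r$, for all $d$ at once. Let $r=0$. Take a closed ball $Q$ containing every point within distance $1$ of $\{\phi^t(z):z\in K,\ 0\le t\le h\}$. Choose $L>\max_Q\|DY\|$, then $\delta>0$ with $\delta he^{Lh}<\min(1,\varepsilon)$, and then $k$ with $\max_Q|Y_k-Y|<\delta$. For $s=h/N$ with $N$ large, Taylor's formula in $s$ gives

$$
|F_{k,s}-\phi^s|\le\delta s,\qquad \|D\phi^s\|\le1+Ls\qquad\text{on }Q. \tag{8}
$$

For $z\in K$, put $e_j=|(F_{k,s})^j(z)-\phi^{js}(z)|$. If $j<N$ and $e_j\le1$, both points lie in $Q$, and (8) gives $e_{j+1}\le\delta s+(1+Ls)e_j$. Since $e_0=0$, induction on $j$ yields

$$
e_j\le j\delta s(1+Ls)^j\le\delta he^{Lh}<\min(1,\varepsilon)\qquad(0\le j\le N).
$$

Now let $r\ge1$. For $F:\mathbb R^d\to\mathbb R^d$, set $TF(z,v)=(F(z),DF(z)v)$. The operation $T$ is linear, respects composition, and commutes with $\partial_s$. Thus $T\phi^t$ is the flow of $TY$, and $TF_{k,s}$ has initial velocity $TY_k$, which converges to $TY$ in $C^{r-1}_{\rm loc}$. Apply the case $r-1$ on $K'=K\times\{|v|\le1\}$. The claim follows from $\|F\|_{C^r(K)}\le\|TF\|_{C^{r-1}(K')}$. □

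*Proof of Theorem 4.1.* Multiply $H$ by a compactly supported cutoff equal to $1$ near the trajectories of $K$ over $[0,h]$. This leaves $\Phi_H^h$ unchanged near $K$. We may therefore assume that $H$ has compact support in $J^1(\mathbb R^n)$, so that its flow is complete.

**Fourier expansion.** For every large integer $k$, the support of $H$ lies in the interior of $Q_k=[-k,k]^{2n+1}$, and $H|_{Q_k}$ has a smooth periodic extension. Truncating its Fourier series gives a finite sum with

$$
\Big\|H-\sum_{j=1}^m\big(c_j\cos(\omega_j\cdot z)+d_j\sin(\omega_j\cdot z)\big)\Big\|_{C^{r+1}(Q_k)}<\frac1k. \tag{9}
$$

This strict inequality survives a small change of the frequencies, so we may assume that no coordinate of any $\omega_j$ vanishes. Factoring out the coefficient of $u$ writes the $j$th term as $f_j(u+a_j\cdot x+b_j\cdot p)$, where $f_j$ is smooth and bounded and no coordinate of $b_j$ is zero.

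**Time stepping.** Apply Proposition 3.1 to each term with $R=k+1$, obtaining strict maps $S_j$ with action components $U_j$. Set

$$
F_{k,s}=\big(S_m^{-1}\circ\operatorname{pr}(B_{f_m}^s)\circ S_m\big)\circ\cdots\circ\big(S_1^{-1}\circ\operatorname{pr}(B_{f_1}^s)\circ S_1\big).
$$

Every block is the identity at $s=0$, so their initial velocities add. Since (2) is linear in the Hamiltonian,

$$
\partial_sF_{k,s}\big|_{s=0}=Y_{H_k},\qquad H_k=\sum_{j=1}^m f_j\circ U_j.
$$

Near $Q_k$, the function $H_k$ is the sum in (9). Hence $H_k\to H$ in $C^{r+1}_{\rm loc}$, and (2) gives $Y_{H_k}\to Y_H$ in $C^r_{\rm loc}$. By Lemma A.1, some $W=(F_{k,h/N})^N$ satisfies $\|W-\Phi_H^h\|_{C^r(K)}<\varepsilon/2$. Merge adjacent strict factors of $W$. It then alternates between strict contactomorphisms and prolonged action flows, beginning and ending with a strict factor.

**Replacement.** Keep $W$ fixed. On the ball of radius $l$, approximate each strict factor within $1/l$ in $C^r$ by a member of $\mathcal A$. Likewise approximate each action flow $B(x,u)=(x,\beta(u))$ within $1/l$ in $C^{r+1}$ by some $B^{(l)}=(X^{(l)},U^{(l)})\in\mathcal B$. As $l\to\infty$,

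$$
X^{(l)}_x+X^{(l)}_up\to I,\qquad U^{(l)}_x+U^{(l)}_up\to\beta'(u)p\qquad\text{in }C^r_{\rm loc}.
$$

Matrix inversion is smooth near $I$, so (4) gives $\operatorname{pr}(B^{(l)})\to\operatorname{pr}(B)$ in $C^r_{\rm loc}$. The factor $U^{(l)}_u-P^{(l)}X^{(l)}_u$ tends locally uniformly to $\beta'>0$. Thus $\operatorname{pr}(B^{(l)})$ is eventually nonsingular on any given ball.

By (5), the composition of the replacements converges to $W$ in $C^r(K)$. The partial compositions converge too, so all intermediate images of $K$ eventually lie in one fixed ball. For large $l$, the composition is therefore within $\varepsilon$ of $\Phi_H^h$, and each prolonged factor is nonsingular on the image it receives. □

*Remark A.2 (Time dependence).* The proof also covers Hamiltonians that depend smoothly on $t\in[0,h]$. Then (9) holds uniformly in $t$, with fixed frequencies and smooth coefficients $c_j(t),d_j(t)$. In the step beginning at time $t$, use the coefficients at that time, and replace $\phi^s$ in (8) by the flow from $t$ to $t+s$. Both bounds hold uniformly in $t$ by compactness, and the rest is unchanged.

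*Proof of Corollary 4.2.* After the cutoff, $\Phi=\Phi_H^h$ is a global diffeomorphism. Theorem 4.1 on growing balls gives $\Psi_l\to\Phi$ in $C^r_{\rm loc}$, so $E_l=\Phi^{-1}\circ\Psi_l\to\mathrm{id}$ by (5). Let $Q$ be a closed ball containing every point within distance $2$ of $K$. For large $l$, we have $|E_l-\mathrm{id}|\le1$ and $\|DE_l-I\|\le\frac12$ on $Q$. Hence $E_l$ maps $\operatorname{int}Q$ diffeomorphically onto an open set.

That set contains each $y\in K$, because $z\mapsto y+z-E_l(z)$ is a contraction of the closed unit ball about $y$. Moreover, $|E_l^{-1}(y)-y|\le\|E_l-\mathrm{id}\|_{C^0(Q)}\to0$. The identity $D(E_l^{-1})=(DE_l)^{-1}\circ E_l^{-1}$ raises this convergence to $C^r(K)$, one derivative at a time. Finally, $\Psi_l^{-1}=E_l^{-1}\circ\Phi^{-1}$. □

## B ADDITIONAL RELATED WORK

**From brackets to maps.** Kevrekidis (2026) shows that strict and prolonged Hamiltonians generate a Lie algebra containing all Hamiltonians polynomial in $p$, and builds splittings from commutators. Our description follows the accounts in Loera-Galeana et al. (2026) and Anonymous (2026). The latter cites the splitting theorem, assumes that its subflows are defined where needed, and replaces factors along a chain of compact neighborhoods. Our replacement step follows theirs. It is shorter because the exact factors are global and their prolongation denominators equal $I$.

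**Conjugated flows.** Lowell et al. (2026) is the closest earlier work. Their generators are quadratic shears and Reeb translations, which are strict, and the prolongations of $(x,u)\mapsto(x,e^{w\cdot x}u)$. Their Lemmas 5.13–5.19, followed by factor replacement, therefore give the original modular theorem, also without its subflow hypothesis. The plan of conjugating a simple contact flow, spanning the Hamiltonians linearly, and taking short time steps appears in their paper. The present proof is simpler in three places.

1. *The block.* Theirs has seven factors, four of them prolonged. Tracking conformal factors shows that its Hamiltonian is, in our coordinates and with a scalar parameter $c$,
$$\exp\!\big((v-w)\cdot x+c\,(v\cdot b)\,e^{w\cdot x}\,b\cdot(p+wu)\big).$$
Ours has three factors, one of them prolonged. The conjugation is strict, and the Hamiltonian is the plane wave itself.
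2. *The density argument.* They first approximate all functions of $(x,e^{w\cdot x}(p+wu))$ for fixed $w$, and then vary $w$ to reach all Hamiltonians (Lemmas 5.14 and 5.15). Each stage invokes a density theorem for exponentials and treats a degenerate case by a limit. Here the intermediate function class disappears, and the single expansion (9) suffices.
3. *The time stepping.* They estimate $C^r$ errors in moving coordinates (Lemmas 5.17–5.19). Lemma A.1 estimates only distances between points.

Part of their additional work pays for a conclusion that the modular theorem does not ask for and that we do not claim, namely universality of two specific layer types with one neuron each.

**Classical ingredients.** Approximating a flow by decomposing its generator into shears goes back at least to Andersén (1990) and Andersén & Lempert (1992). Symplectic versions, based on Hamiltonians that depend on one linear form, appear in Forstnerič (1996) and, for networks, in Tapley (2024). The passage to $TF$ in Lemma A.1 is the usual device for proving smooth dependence on initial data. The map (6) is composed of standard strict maps: a lifted translation, a cotangent lift and a Legendre transformation. What we have not seen elsewhere is the choice (1), which makes the new action coordinate linear and so turns a Fourier mode into a single prolonged flow.
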